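# Sharp Tail and Dimension Limits for Sufficient Dimension Reduction via α-Distance Covariance with Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yu and Zhang (2024) proposed maximizing α-distance covariance as a robust method of sufficient dimension reduction. For normal predictors and every $0<\alpha<2$, we determine how heavy a response tail the maximizer tolerates. Suppose that $p=o(n)$, that a joint moment of order $\alpha/2$ is finite, and that the population criterion identifies the central subspace, as it always does for a single index. We give a necessary and sufficient condition for consistency in terms of the $p$ largest responses. For a tail index $\alpha/2<\kappa<2\alpha/(4-\alpha)$, the condition is $p=o(n^{4/\alpha-2/\kappa})$. For a single index and fixed $p$, under conditional power tails and two nondegeneracy conditions, we also find the exact convergence rate outside a few critical curves. The root-$n$ threshold is $\kappa=\max\{3\alpha/(4+2\alpha),\,2\alpha/3,\,2\alpha-2\}$. Its three branches come from three different effects of outliers.

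## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all of its information about a response $Y$. One looks for a $p\times d$ matrix $\beta$ with
$$Y\perp\!\!\!\perp X\mid\beta^\top X,$$
and the smallest column space with this property is the central subspace.

Sheng and Yin (2013, 2016) estimated this subspace by maximizing the distance covariance (dCov) of Székely, Rizzo and Bakirov (2007). They obtained consistency and the root-$n$ rate for fixed $p$. Huang, Yu and Zhang (2024) raised the distances to a power $\alpha<1$ to damp outliers, and stated a consistency result for fixed $p$ and compactly supported predictors. That result reads the same for every $\alpha$, so it does not say what a smaller exponent achieves.

Related work concerns the statistic itself. Janson (2021) studied the moments needed to define and estimate α-dCov, and Ni and Huo (2024) gave uniform concentration bounds. Closest to our question, Leyder, Raymaekers and Rousseeuw (2024) showed that one distant observation $(x,y)$ contributes about $4|xy|^\alpha/n^2$, although the influence function is bounded for $\alpha\le1$. To our knowledge, no exact consistency criterion or heavy-tail convergence rate has been given for the maximizer.

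This article supplies both for normal predictors, which satisfy the independence condition of Huang et al. Let $|Y|_{(1)}\ge|Y|_{(2)}\ge\cdots$ be the ordered absolute responses, and put
$$\Lambda_n=\frac{p^{\alpha/2}}{n^2}\Big\{\sum_{m=1}^p\big(m\,|Y|_{(m)}^\alpha\big)^s\Big\}^{1/s},\qquad s=\frac2{2-\alpha}.\tag1$$
For $p=o(n)$, under the moment and identification conditions of Section 1.2, the estimator is consistent if and only if $\Lambda_n\to0$ in probability. The term $m=1$ is the single-outlier effect of Leyder et al. The other terms cannot be dropped. Under conditional power tails of index $\kappa<\alpha/2$, consistency fails even for fixed $p$.

For $d=1$, fixed $p$ and conditional power tails, we then prove rate bounds that match in nondegenerate models, away from critical values of $\kappa$. For $\alpha<1/4$, the root-$n$ rate is first lost to *pairs* of large responses with nearly equal indices, rather than to the largest response.

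Section 2 isolates the influence of the largest responses. Section 3 proves the results on consistency and rates. Section 4 gives examples, and Section 5 discusses the scope of the results.

### 1.1 Generalized distance covariance

Fix $0<\alpha<2$. We use the Hilbert space form of dCov (Lyons, 2013; Sejdinovic et al., 2013). For $x\in\mathbb R^d$, let $\phi(x)$ be the function $t\mapsto e^{it^\top x}-1$ in $L^2(w)$, where $w(dt)=c|t|^{-d-\alpha}dt$. The constant is chosen so that $\|\phi(x)-\phi(x')\|^2=|x-x'|^\alpha$ (Székely et al., 2007, Lemma 1). Thus
$$K(x,x'):=\langle\phi(x),\phi(x')\rangle=\tfrac12\big(|x|^\alpha+|x'|^\alpha-|x-x'|^\alpha\big).$$
We use the same symbols for the scalar response. The squared sample α-dCov of $b^\top X$ and $Y$ equals $4\|S_n(b)\|^2$, where
$$S_n(b)=\frac1n\sum_{i=1}^n\Big\{\phi(b^\top X_i)-\frac1n\sum_{j=1}^n\phi(b^\top X_j)\Big\}\otimes\phi(Y_i).$$

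Let $a=\min(\alpha,1)$, so that $a>\alpha/2$. For real $|y'|\le|y|$, subadditivity or the mean value theorem gives
$$|K(y,y')|\le3|y|^{\alpha-a}|y'|^a.\tag2$$
If $y$ and $y'$ have the same sign, then $K(y,y')\ge|y'|^\alpha/2$. If their signs differ, $K(y,y')$ has the sign of $1-\alpha$.

### 1.2 The model and the estimator

Throughout, $X$ is normal with nonsingular covariance $\Sigma$, and $\beta^\top\Sigma\beta=I_d$. The response is
$$Y=g(T,\epsilon),\qquad T=\beta^\top(X-EX),$$
with $\epsilon$ independent of $X$. The law of $(T,Y)$ is fixed, and $Y$ is not independent of $T$. The dimension $p$ may vary with $n$, subject to $d<p=o(n)$.

Given $n$ independent observations, the estimator $\hat\beta$ is any maximizer of $\|S_n(b)\|$ subject to $b^\top\hat\Sigma b=I_d$. Its error $\Delta_n$ is the sine of the largest principal angle between the spans of $\Sigma^{1/2}\hat\beta$ and $\Sigma^{1/2}\beta$. Consistency means $\Delta_n\to0$ in probability.

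By affine equivariance we take $X=(T,W)\sim N(0,I_p)$, with $W$ independent of $(T,Y)$. Write $b_T$ and $b_W$ for the corresponding blocks of $b$. Matrix norms are operator norms. Constants $c,C$ may change between lines and do not depend on $n$.

Our moment condition has half the usual order:

**(M)** $E\{(1+|T|)^{\alpha/2}|Y|^{\alpha/2}\}<\infty$.

Under (M), $S(b)=E[\{\phi(b^\top X)-E\phi(b^\top X)\}\otimes\phi(Y)]$ exists, and $\|S(b)-S(b')\|\le C\|b-b'\|^{\alpha/2}$ uniformly in $p$. As a function of the predictor frequency $t$,
$$S(b)(t)=e^{-|b_Wt|^2/2}D(b_Tt),\qquad D(t)=E\{(e^{it^\top T}-e^{-|t|^2/2})\phi(Y)\}.\tag3$$
For orthonormal $b$ we therefore have $\|S(b)\|^2=V(b_T)$, where
$$V(R)=\int e^{|Rt|^2-|t|^2}\|D(Rt)\|^2w(dt)$$
is continuous on $\{\|R\|\le1\}$. The identification condition is:

**(I)** $V(R)<V(I_d)$ whenever $\|R\|\le1$ and $R$ is not orthogonal.

For $d=1$ it always holds. Indeed, $V(0)=0$, $V(1)>0$ by dependence, and
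$$V(\rho)=|\rho|^\alpha\int e^{-(\rho^{-2}-1)t^2}\|D(t)\|^2w(dt)\le|\rho|^\alpha V(1).\tag4$$
This scaling argument does not apply when $d\ge2$, and there we keep (I) as a hypothesis.

Conditional power tails of index $\kappa>0$ are described by two conditions:

**(T1)** $P(|Y|>y\mid T)\le Ce^{C|T|}y^{-\kappa}$ for all $y>0$.

**(T2)** $\liminf_{y\to\infty}\inf_{|t|\le L}y^\kappa P(Y>y\mid T=t)>0$ for every $L$.

We use two standard facts about normal matrices (Vershynin, 2018, Chapter 4). Since $p=o(n)$, both $\|\hat\Sigma-I_p\|$ and $\|n^{-1}\sum X_iX_i^\top-I_p\|$ are $o_P(1)$. A standard normal matrix with at most $p$ rows and columns has expected squared norm at most $Cp$.

## 2 The Influence of the Largest Responses

The first lemma determines, up to constants, the largest contribution that given responses can make to the criterion.

**Lemma 2.1.** *Let $|y_1|\ge\cdots\ge|y_p|$ and $N=\{\sum_m(m|y_m|^\alpha)^s\}^{1/s}$.*

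*(a) Any Hilbert space vectors $h_1,\dots,h_p$ satisfy*
$$\Big\|\sum_mh_m\otimes\phi(y_m)\Big\|^2\le CN\Big(\sum_m\|h_m\|^{4/\alpha}\Big)^{\alpha/2}.$$

*(b) There is a unit vector $x\in\mathbb R^p$ with $\sum_{l,m}K(x_l,x_m)K(y_l,y_m)\ge N/32$.*

*Proof.* (a) Let $I_j=\{m:2^j\le|y_m|<2^{j+1}\}$, $m_j=|I_j|$ and $u_j=\sum_{m\in I_j}\|h_m\|^{4/\alpha}$. By (2), the kernel between a response in $I_j$ and one in $I_k$ is at most $C2^{(j+k)\alpha/2}2^{-(a-\alpha/2)|j-k|}$ in absolute value. The last factor is summable in $j-k$. Hence the squared norm is at most
$$C\sum_j2^{j\alpha}\Big(\sum_{m\in I_j}\|h_m\|\Big)^2\le C\sum_j2^{j\alpha}m_j^{2-\alpha/2}u_j^{\alpha/2}\le C\Big(\sum_j2^{j\alpha s}m_j^{s+1}\Big)^{1/s}\Big(\sum_ju_j\Big)^{\alpha/2},$$
by Hölder's inequality twice. Finally, $m_j^{s+1}\le(s+1)\sum_{m\in I_j}m^s$.

(b) Assume $N>0$. Put $\pi_k=(k|y_k|^\alpha/N)^s$, with $\pi_k=0$ for $k>p$, and
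$$x_m=\operatorname{sign}(y_m)\Big(\sum_{k\ge m}\pi_k/k\Big)^{1/2}.$$
Then $|x|=1$, and $z_m=|x_my_m|^\alpha$ is nonincreasing. Every product $K(x_l,x_m)K(y_l,y_m)$ is nonnegative. It is at least $\min(z_l,z_m)/4$ when $y_l$ and $y_m$ have the same sign.

For each $v>0$, at least half of the ordered pairs from $\{m:z_m>v\}$ have equal signs. Integrating over $v$ shows that the double sum is at least
$$\frac18\sum_{l,m}\min(z_l,z_m)\ge\frac18\sum_mmz_m.$$
Concavity gives $|x_m|^\alpha\ge(2m)^{-1}\sum_{k=m}^{2m-1}\pi_k^{\alpha/2}$. Each $k$ occurs for at least $k/2$ values of $m$, so
$$\sum_mmz_m\ge\frac14\sum_kk|y_k|^\alpha\pi_k^{\alpha/2}=\frac N4.\qquad\square$$

Let $J$ index the $p$ largest absolute responses, with ties broken by index. Let $W_J$ be the matrix whose rows are the corresponding $W_i^\top$, in decreasing order of $|Y_i|$. Define
$$U_n(b)=\frac1n\sum_{i\in J}\phi(b_W^\top W_i)\otimes\phi(Y_i).$$
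Since $\|W_J\|=O_P(\sqrt p)$, Lemma 2.1(a) gives, simultaneously for all $b$ and $b'$,
$$\|U_n(b)-U_n(b')\|^2\le O_P(1)\,\Lambda_n\|b_W-b'_W\|^\alpha.\tag5$$

**Lemma 2.2.** *Under (M), $\sup_{\|b\|\le2}\|S_n(b)-S(b)-U_n(b)\|=o_P(1)$.*

*Proof.* Condition (M) and $|J|=o(n)$ imply
$$\frac1n\sum_{i\in J}(1+|T_i|)^{\alpha/2}|Y_i|^{\alpha/2}=o_P(1).\tag6$$
Hence $n^{-1}\sum_{i\in J}\phi(b^\top X_i)\otimes\phi(Y_i)=U_n(b)+o_P(1)$ uniformly in $b$.

Next let $v(Y)$ be bounded and Hilbert-valued. For fixed $b$, the norm of $\phi(b^\top X)\otimes v(Y)$ has an exponential moment bounded uniformly in $b$ and $p$. By Bernstein's inequality in Hilbert space (Pinelis, 1994), its sample mean deviates from its expectation by more than $\eta$ with probability at most $2e^{-c(\eta)n}$. With probability tending to one, both means are Hölder continuous in $b$, with exponent $\alpha/2$ and a fixed constant. An $\eta$-net needs at most $(1+4/\eta)^{pd}=e^{o(n)}$ points, so the convergence is uniform in $b$.

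Taking $v=1$ and applying the law of large numbers to $\phi(Y)$ handles the centering term of $S_n$. Taking $v(Y)=\phi(Y)1\{|Y|\le L\}$ handles the bounded responses. Removing $J$ from the latter average changes it by at most $O_P(1)L^{\alpha/2}(p/n)^{1-\alpha/4}$, by Hölder's inequality.

It remains to bound $n^{-1}\sum_{i\notin J}|b^\top X_i|^{\alpha/2}\eta_i$, where $\eta_i=|Y_i|^{\alpha/2}1\{|Y_i|>L\}$. Cut the ordered sample into consecutive blocks $J_0=J,J_1,\dots$ of size $p$, the last possibly shorter. For $k\ge1$,
$$\max_{i\in J_k}\eta_i\le\frac1p\sum_{i\in J_{k-1}}\eta_i,\qquad E\Big\{\sup_{\|b\|\le2}\sum_{i\in J_k}|b_W^\top W_i|^{\alpha/2}\,\Big|\,Y_1,\dots,Y_n\Big\}\le Cp.$$
The expected supremum of the remainder is therefore at most $CE\{(1+|T_1|)^{\alpha/2}\eta_1\}$. The same bound holds for its population counterpart, and it tends to zero as $L\to\infty$. $\square$

Several lower bounds use the following standard second-moment argument. It allows us to plant one or two outliers in the sample. Write $\xi_i=(X_i,Y_i)$.

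**Lemma 2.3.** *Let $E_n$ be a set of $k$-tuples of observations, and let $\mathcal N_n$ count the ordered $k$-tuples of distinct sample members in $E_n$. Suppose that $0<E\mathcal N_n^2\le C(E\mathcal N_n)^2$. If $\mathcal A_n$ is permutation invariant and $P(\mathcal A_n)\to0$, then $P\{\mathcal A_n\mid(\xi_1,\dots,\xi_k)\in E_n\}\to0$.*

*Proof.* By exchangeability and the Cauchy–Schwarz inequality, the conditional probability equals $E(\mathcal N_n1_{\mathcal A_n})/E\mathcal N_n\le\{CP(\mathcal A_n)\}^{1/2}$. $\square$

For $k=1$, the hypothesis holds whenever $nP(E_n)$ is bounded away from zero.

## 3 Consistency Theory

**Theorem 3.1.** *In the model of Section 1.2, assume (M) and (I). Then $\hat\beta$ is consistent if and only if $\Lambda_n\to0$ in probability.*

*Proof.* The feasible matrices are $b(b^\top\hat\Sigma b)^{-1/2}$ with $b$ orthonormal. This normalization preserves the span and changes $b$ by $o_P(1)$, uniformly.

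Suppose $\Lambda_n=o_P(1)$. By (5) and Lemma 2.2, $\sup_{\|b\|\le2}\|S_n(b)-S(b)\|=o_P(1)$. An orthonormal basis $b$ of the estimated subspace then satisfies $V(b_T)\ge V(I_d)-o_P(1)$. By (I) and compactness, the singular values of $b_T$ tend to one, which is consistency.

Conversely, suppose $\Delta_n=o_P(1)$. Then $\|\hat\beta_W\|=o_P(1)$, so (5) and Lemma 2.2 give
$$\|S_n(\hat\beta)\|^2=V(I_d)+o_P(1)(1+\Lambda_n).\tag7$$

We construct a competitor. Take $x$ from Lemma 2.1(b) for the ordered responses $y_1,\dots,y_p$ in $J$. Put $\chi=|W_J^\top x|$ and $u=W_J^\top x/\chi$. Given the responses, $\chi^2$ is chi-squared with $p-d$ degrees of freedom, and
$$W_Ju=\chi x+\zeta,\qquad\zeta\sim N(0,I_p-xx^\top).$$
Fix $0<\delta<1/2$, and put $\rho=(1-\delta^2)^{1/2}$. Obtain $b_\delta$ from $\beta$ by replacing its first column with $(\rho e_1,\delta u)$. By (3), $S_\delta=S(b_\delta)$ is nonrandom and does not depend on $n$. By (6) and the conditional Markov inequality, $\zeta$ contributes $o_P(1)$ to $U_n(b_\delta)$. Thus $U_n(b_\delta)=U_n^*+o_P(1)$, where
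$$U_n^*=\frac1n\sum_{m=1}^p\phi(\delta\chi x_me_1)\otimes\phi(y_m).$$
Lemma 2.1 and the homogeneity of $K$ give
$$\frac{\delta^\alpha}{32}\Big(\frac{\chi^2}p\Big)^{\alpha/2}\Lambda_n\le\|U_n^*\|^2\le O_P(1)\Lambda_n.$$

The vectors $S_\delta$ and $U_n^*$ are nearly orthogonal. To see this, let $S'$ be the restriction of $S_\delta$ to $\{|t|\ge\tau\}$. This set has finite $w$-measure, so $|\langle S',\phi(z)\otimes\phi(y)\rangle|\le C_\tau|y|^{\alpha/2}$ for all $z$. Hence $\langle S',U_n^*\rangle=o_P(1)$ by (6). Letting $\tau\downarrow0$ yields $\langle S_\delta,U_n^*\rangle=o_P(1)(1+\Lambda_n)$.

Normalize $b_\delta$ to be feasible, using (5) to control the change. Comparison with (7) gives
$$\frac1{32}\Big(\frac{\chi^2}p\Big)^{\alpha/2}\Lambda_n\le\frac{V(I_d)-\|S_\delta\|^2}{\delta^\alpha}+o_P(1)(1+\Lambda_n).\tag8$$

A change of variables in (3) shows that $\|S_\delta\|^2\ge\rho^{d+\alpha}\int e^{-\delta^2|t|^2/\rho^2}\|D(t)\|^2w(dt)$. The first term on the right of (8) is therefore at most
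$$C\delta^{2-\alpha}+C\int(1-e^{-|t|^2})\|D(\rho t/\delta)\|^2w(dt).$$
The function $D$ is bounded, and it vanishes at infinity by the Riemann–Lebesgue lemma. So this bound tends to zero with $\delta$. Since $p/\chi^2=O_P(1)$ and $\chi$ does not depend on $\delta$, (8) implies $\Lambda_n=o_P(1)$. $\square$

**Corollary 3.2.** *Let $q=2\alpha/(4-\alpha)$, and assume (I) if $d\ge2$.*

*(a) The estimator is consistent for fixed $p$ under (M). It is consistent for every $p=o(n)$ if $E|Y|^q<\infty$.*

*(b) Suppose that $P(|Y|>y)\asymp y^{-\kappa}$ as $y\to\infty$. If $\alpha/2<\kappa<q$, the estimator is consistent if and only if $p=o(n^{4/\alpha-2/\kappa})$. If $\kappa=q$, it is consistent if and only if $p(\log p)^{2/\alpha-1}=o(n)$.*

*Proof.* Any finite moment of $Y$ of order greater than $\alpha/2$ implies (M), by Hölder's inequality.

(a) For fixed $p$, $\Lambda_n\le C(|Y|_{(1)}^{\alpha/2}/n)^2=o_P(1)$. In general, $m|Y|_{(m)}^q\le\sum_i|Y_i|^q$ and $(\alpha-q)s=q$. These give
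$$\Lambda_n\le(p/n)^{\alpha/2}\Big(\frac1n\sum_i|Y_i|^q\Big)^{2-\alpha/2}.$$

(b) Represent uniform order statistics as ratios of sums of exponential variables. This shows that $|Y|_{(m)}/(n/m)^{1/\kappa}$ and its reciprocal are $O_P(1)$, uniformly in $m\le p$. Thus $\Lambda_n$ has exact order
$$p^{\alpha/2}n^{\alpha/\kappa-2}\Big\{\sum_{m\le p}m^{s(1-\alpha/\kappa)}\Big\}^{1/s}$$
in probability. The sum is of order one if $\kappa<q$, and of order $\log p$ if $\kappa=q$. $\square$

The next result shows that the order $\alpha/2$ in (M) cannot be lowered.

**Proposition 3.3.** *If (T1) and (T2) hold with $\kappa<\alpha/2$, then $\hat\beta$ is inconsistent for every sequence $d<p=o(n)$.*

*Proof.* Suppose it is consistent. Condition $\xi_1$ on
$$E_n=\big\{|T|\le1,\ |W|\ge\max(M,\sqrt{p-d}/2),\ Y>Mn^{1/\kappa}\big\}.$$
For fixed $M$, $nP(E_n)$ is bounded away from zero. By Lemma 2.3, under the conditional law the sample second-moment matrices remain within $o_P(1)$ of $I_p$, and some maximizer still has error $o_P(1)$.

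The variable $p^{-\alpha/4}(1+|X|^{\alpha/2})|Y|^{\alpha/2}$ has tail at most $C\tau^{-2\kappa/\alpha}$, uniformly in $p$. Since $2\kappa/\alpha<1$, truncation shows that a sum of $n$ copies is $O_P(n^{\alpha/(2\kappa)})$. Also, $n^{-1}\sum_j\phi(b^\top X_j)$ has norm at most $C$ for all feasible $b$, with probability tending to one. Hence, with conditional probability at least $1/2$ for large $n$, all feasible $b$ satisfy
$$\left|\frac{n\|S_n(b)\|}{(|W_1|Y_1)^{\alpha/2}}-\Big(\frac{|b^\top X_1|}{|W_1|}\Big)^{\alpha/2}\right|\le CM^{-\alpha/2},$$
where $C$ does not depend on $M$.

At the consistent maximizer, $|b^\top X_1|/|W_1|\le2/M+o_P(1)$. At a feasible $b$ whose span contains $(0,W_1)$, this ratio is at least $1-o_P(1)$. For large $M$ this contradicts maximality. $\square$

### 3.1 Convergence rates

Now let $d=1$ and fix $p\ge2$. Define $\theta=\alpha/\kappa$, $h=\min(1,\alpha+\theta/2)$, and
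$$\lambda=\min\Big\{\frac12,\ \frac{2-\theta}{2-h},\ 1-\frac{\alpha-1}\kappa\Big\},\qquad\kappa^*=\max\Big\{\frac{3\alpha}{4+2\alpha},\ \frac{2\alpha}3,\ 2\alpha-2\Big\}.$$
Direct calculation shows that $\lambda<1/2$ exactly when $\kappa<\kappa^*$. The formula for $\kappa^*$ changes branch at $\alpha=1/4$ and $\alpha=3/2$.

**Theorem 3.4.** *Let $d=1$, let $p$ be fixed, and assume (T1) with $\kappa>\alpha/2$.*

*(a) If $\kappa>\kappa^*$, then $\Delta_n=O_P(n^{-1/2})$.*

*(b) If $\kappa<\kappa^*$, $\kappa\ne1$ and $\alpha+\theta/2\ne1$, then $\Delta_n=O_P(n^{-\lambda})$.*

*(c) In case (b), assume also (T2) and $V(1)-V(\rho)=O(1-\rho)$ as $\rho\uparrow1$. If $\kappa>1$, assume that $E(Y\mid T)$ is not constant. Then, for some $c>0$,*
$$\liminf_{n\to\infty}P(\Delta_n\ge cn^{-\lambda})>0.$$

Condition (T1) persists when $\kappa$ is decreased, and $\kappa^*<\alpha$. For the proof we may therefore assume
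$$1<\theta<2,\qquad\kappa\notin\{1,\kappa^*\},\qquad\alpha+\theta/2\ne1.$$

Put $r_n=n^{-\lambda}$. Parametrize unit vectors near $\beta$ by $b_u=(\rho_u,u)$, where $|u|\le1/2$ and $\rho_u=(1-|u|^2)^{1/2}$. By homogeneity, the estimated direction maximizes
$$F_n(u)=\Big(\frac{\beta^\top\hat\Sigma\beta}{b_u^\top\hat\Sigma b_u}\Big)^{\alpha/2}\|S_n(b_u)\|^2$$
whenever it lies in this neighborhood, up to sign.

Let $\tilde\phi(t)=\phi(t)-E\phi(T)$, $\psi(y)=\phi(y)-E\phi(Y)$ and $\mu(t)=E|t-T|^\alpha$. The function $\mu$ is smooth and even, with $\mu'>0$ on $(0,\infty)$. Define
$$A(t,t')=\langle\tilde\phi(t),\tilde\phi(t')\rangle=\tfrac12\{\mu(t)+\mu(t')-E\mu(T)-|t-t'|^\alpha\}$$
and $B(y,y')=\langle\psi(y),\psi(y')\rangle$. The criterion with population centering is
$$G_n(u)=\frac1{n^2}\sum_{i,j}f_u(\xi_i,\xi_j),\qquad f_u(\xi,\xi')=A(b_u^\top x,b_u^\top x')B(y,y').$$

**Lemma 3.5.** *Under these assumptions, uniformly in $|u|\le1/2$,*
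$$F_n(u)-F_n(0)=G_n(u)-G_n(0)+O_P(n^{-1/2})(|u|+r_n),\tag9$$
$$G_n(u)-G_n(0)=(1-n^{-1})\{V(\rho_u)-V(1)\}+R_n(u)+O_P(r_n)|u|,\tag{10}$$
*where, for $0<\delta\le1/2$,*
$$E\sup_{|u|\le\delta}|R_n(u)|\le C(r_n\delta+r_n^{2-h}\delta^h).\tag{11}$$

*Proof.* **A maximal inequality.** Consider a pointwise measurable class of symmetric functions of $k\in\{1,2\}$ observations, with envelope $\bar f$. Call it Euclidean if, for every probability $Q$ and $0<\eta\le1$, its $L^2(Q)$ covering number at radius $\eta\|\bar f\|_{Q,2}$ is at most $(C/\eta)^C$. Let $\pi_kf$ be the degenerate Hoeffding projection of order $k$, and let sums run over distinct indices. For a Euclidean class, $E\sup_f|\sum\pi_kf|\le Cn^{k/2}\|\bar f\|_2$ (Nolan & Pollard, 1987; Chen & Kato, 2020, Section 5). Truncating the envelope gives
$$E\sup_f\Big|\sum\pi_kf\Big|\le Cn^{k/2}\big(E\bar f^21\{\bar f\le\tau\}\big)^{1/2}+Cn^kE\bar f1\{\bar f>\tau\}.\tag{12}$$
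With $k=1$, the same bound holds for the norm of a centered i.i.d. Hilbert-valued sum, by computing its truncated variance. If $P(\bar f>\tau)\le(L/\tau)^v$ for all $\tau$, with $1<v<2$, the choice $\tau=Ln^{k/v}$ makes the bound $CLn^{k/v}$.

**Bounds on the response kernel.** Write $\omega(\cdot)$ for a function $Ce^{C|\cdot|}$ with varying $C$. Put $\gamma=\alpha-\min(\kappa,1)$, so that $0<\gamma<\alpha/2$. For independent observations,
$$\begin{aligned}E\{|B(y,Y)|\mid T\}&\le\omega(T)(1+|y|)^\gamma,\\P\{|B(Y,Y')|>\tau\mid T,T'\}&\le\omega(T)\omega(T')\tau^{-2/\theta}.\end{aligned}\tag{13}$$

We first check these bounds for $K$. The first follows from (2) and (T1) by splitting at $|Y|=|y|$. For the second, consider $|Y'|\le|Y|$. The event that both exceed $\tau^{1/\alpha}$ has the required probability bound, which settles $\alpha\le1$. For $\alpha>1$, the remaining part of $\{|Y|^{\alpha-1}|Y'|>\tau\}$ has conditional probability at most
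$$\omega(T)\tau^{-\kappa/(\alpha-1)}E\big[|Y'|^{\kappa/(\alpha-1)}1\{|Y'|\le\tau^{1/\alpha}\}\mid T'\big]\le\omega(T)\omega(T')\tau^{-2/\theta}.$$
The first bound also gives
$$|B(y,y')-K(y,y')|\le C\{(1+|y|)^\gamma+(1+|y'|)^\gamma\},\tag{14}$$
and (13) follows.

We now split $G_n(u)-G_n(0)$ into its diagonal and the Hoeffding decomposition of its off-diagonal part. The mean of the off-diagonal part is the first term of (10). Let $R_n$ be the sum of the linear and degenerate parts.

**The diagonal.** It is bounded by $|u|n^{-2}\sum_i\omega(X_i)(1+|Y_i|)^\alpha$. The summands have tail at most $C\tau^{-1/\theta}$, with $1/\theta<1$. The bound is therefore $|u|O_P(n^{\theta-2})$, and $n^{\theta-2}\le r_n$.

**The linear part.** Differentiate along the segment from $b_u$ to $b_{u'}$. Since $|t|^{\alpha-1}$ is locally integrable and $X$ is normal, (13) gives, for fixed $\xi=(x,y)$,
$$E|f_u(\xi,\xi_1)-f_{u'}(\xi,\xi_1)|\le\omega(x)(1+|y|)^\gamma|u-u'|.\tag{15}$$
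The functions $E(f_u-f_0)(\cdot,\xi_1)$ with $|u|\le\delta$ thus form a Euclidean class with envelope $\delta\omega(x)(1+|y|)^\gamma$. This envelope has tail at most $C(\delta/\tau)^{\kappa/\gamma}$.

By (12), the expected supremum of the linear part is at most $C\delta\ell_n$. Here $\ell_n$ is $n^{\gamma/\kappa-1}$, $(\log n/n)^{1/2}$ or $n^{-1/2}$, according as $\kappa/\gamma$ is below, equal to or above $2$. In each case $\ell_n\le Cr_n$. For the middle case, note that $\kappa=2\gamma$ forces $\kappa<\kappa^*$.

**The degenerate part.** Each nonconstant term of $A$ is a monotone function of the absolute value of a linear form. The class $\{f_u-f_0:|u|\le\delta\}$ is therefore contained in a sum of three VC-subgraph classes. It is Euclidean, uniformly in $\delta$ (van der Vaart & Wellner, 1996, Section 2.6), for the envelope
$$\bar f=\omega(x)\omega(x')|B(y,y')|\,\delta\,\{1+\max(|t-t'|,\delta)^{\alpha-1}\},$$
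where $t,t'$ are the first coordinates of $x,x'$. For $\alpha<1$, this envelope comes from $\big||z+\eta|^\alpha-|z|^\alpha\big|\le\min(|\eta|^\alpha,|\eta||z|^{\alpha-1})$. By (13),
$$P(\bar f>\tau)\le C(\delta/\tau)^{2/\theta}\Big\{1+\int_0^1\max(z,\delta)^{2(\alpha-1)/\theta}dz\Big\}\le C(\delta^h/\tau)^{2/\theta}.$$
Now (12) bounds the expected supremum of the degenerate part by $Cn^{\theta-2}\delta^h\le Cr_n^{2-h}\delta^h$. This proves (10) and (11).

**Sample centering and scaling.** Let $\bar\phi_u$, $\bar\psi$ and $S_u^0$ be the sample means of $\tilde\phi(b_u^\top X)$, $\psi(Y)$ and their tensor product. Then $G_n(u)=\|S_u^0\|^2$ and $S_n(b_u)=S_u^0-\bar\phi_u\otimes\bar\psi$.

Each of $\|\bar\phi_u\|^2$ and $\|S_u^0-S(b_u)\|^2$ is a degenerate sum plus a diagonal. The preceding arguments, with envelopes $\omega(x)\omega(x')$ and $\omega(x)\omega(x')|B(y,y')|$, give
$$\sup_u\|\bar\phi_u\|^2=O_P(n^{-1}),\qquad\sup_u\|S_u^0-S(b_u)\|^2=O_P(n^{\theta-2}).$$
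Also $\|\bar\psi\|^2=O_P(n^{\theta-2})$ by (12).

Regard $S(b)$ as an operator on its second tensor factor. By (3) and a change of variables, $\|S(b_u)\bar\psi\|\le\|S(\beta)\bar\psi\|$. By (13), $S(\beta)\psi(y)=E\{\tilde\phi(T)B(y,Y)\}$ has norm at most $C(1+|y|)^\gamma$. Hence $\|S(\beta)\bar\psi\|=O_P(\ell_n)$.

Expanding the square now yields $\|S_n(b_u)\|^2=G_n(u)+O_P(n^{-1/2}r_n)$ uniformly. The scale factor in $F_n$ is $1+O_P(n^{-1/2})|u|$, so (9) follows. $\square$

*Proof of Theorem 3.4.* (a), (b) By Corollary 3.2, with probability tending to one the estimated direction is $\pm b_{\hat u}$, with $|\hat u|=\Delta_n$. By (4), $V(\rho_u)-V(1)\le-c|u|^2$. We apply the usual peeling argument. Restrict to an event of probability close to one on which the $O_P$ factors in (9) and (10) are bounded.

For $j$ beyond a fixed index, $F_n(\hat u)\ge F_n(0)$ and $2^{j-1}r_n<|\hat u|\le2^jr_n$ force $|R_n(\hat u)|\ge c4^jr_n^2$. By (11), this has probability at most $C2^{-j}$. Summing over $j$ gives $\Delta_n=O_P(r_n)$.

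(c) Suppose the conclusion fails. Then $\Delta_n=o_P(r_n)$ along a subsequence, to which we restrict attention. Since $n^{-1/2}=o(r_n)$, Lemma 3.5 gives $F_n(\hat u)-F_n(0)=o_P(r_n^2)$. Put
$$u_n=r_ne_1,\qquad\Gamma_n=\{G_n(u_n)-G_n(0)\}/r_n^2.$$
Maximality and (9) imply $P(\Gamma_n>1)\to0$. We contradict Lemma 2.3 by planting $k\le2$ observations so that $\Gamma_n>1$ has conditional probability at least $1/2$.

Write $\dot f=f_{u_n}-f_0$. Then
$$n^2r_n^2\Gamma_n=\sum_{i,j\le k}\dot f(\xi_i,\xi_j)+2\sum_{i\le k<j}\dot f(\xi_i,\xi_j)+\sum_{i,j>k}\dot f(\xi_i,\xi_j).\tag{16}$$
The last sum does not involve the planted observations. By (10), (11) and the assumption on $V$, it is at least $-C_0n^2r_n^2$ with probability at least $3/4$, for some $C_0$. It suffices to make the first two terms together exceed $(C_0+1)n^2r_n^2$ with conditional probability at least $3/4$.

Let $Z$ be the first coordinate of $W$. Below, $M$ is a large constant. We choose $M'>M$ so that $P(My<Y\le M'y\mid T)\asymp y^{-\kappa}$ on the bounded range of $T$ in use. This is possible by (T1) and (T2).

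**Case 1: $\kappa<1$ and $h=1$, a single outlier.** Here $n^2r_n=n^\theta$. Plant one observation in
$$E_n=\{T\in[1,2],\ Z\in[1,2],\ |X|\le3,\ Y>Mn^{1/\kappa}\}.$$
Then $nP(E_n)$ is bounded away from zero. The first term of (16) is
$$\{\mu(b_{u_n}^\top X_1)-\mu(T_1)\}\|\psi(Y_1)\|^2\ge cr_nY_1^\alpha.$$
By (15) and Markov's inequality, with probability at least $3/4$ the second term has absolute value at most $Cnr_nY_1^{\alpha-\kappa}\le CM^{-\kappa}r_nY_1^\alpha$. Neither $c$ nor $C$ depends on $M$. For large $M$ the total is at least $(c/2)M^\alpha n^2r_n^2$, as required.

**Case 2: $h<1$, two outliers with nearly equal indices.** Here $\kappa<\alpha<1/2$ and $r_n^{2-h}=n^{\theta-2}$. Put $y_n=(n^2r_n)^{1/(2\kappa)}$, so that $y_n\to\infty$ and $(y_nr_n)^\alpha=n^2r_n^2$. Let $E_n$ consist of the pairs satisfying
$$|X_1|,|X_2|\le3,\qquad My_n<Y_1,Y_2\le M'y_n,$$
$$r_n\le|T_1-T_2|\le2r_n,\qquad|b_{u_n}^\top(X_1-X_2)|\le r_n/2.$$
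Given $T_1$ and $T_2$, the last condition places $Z_1-Z_2$ in an interval of length one centered in $[-2,2]$. Hence $P(E_n)\asymp r_ny_n^{-2\kappa}=n^{-2}$. Pairs of pairs sharing exactly one member contribute $O(n^3r_n^2y_n^{-3\kappa})=O(r_n^{1/2})$ to $E\mathcal N_n^2$. So Lemma 2.3 applies.

On $E_n$, (14) gives $B(Y_1,Y_2)\ge(My_n)^\alpha/3$ for large $n$. Therefore
$$\dot f(\xi_1,\xi_2)\ge\tfrac13(My_n)^\alpha\{\tfrac12(1-2^{-\alpha})r_n^\alpha-O(r_n)\}\ge cM^\alpha n^2r_n^2.$$
The two diagonal terms are $O(r_ny_n^\alpha)$. By (15), the second term of (16) is $O_P(nr_ny_n^{\alpha-\kappa})=O_P(r_n^{1/2}y_n^\alpha)$. Both are negligible because $\alpha<1/2$. A large $M$ again suffices.

**Case 3: $\kappa>1$, one outlier interacting with the bulk.** Here $\alpha>1$, the kernel $A$ is continuously differentiable, and $nr_n=n^{(\alpha-1)/\kappa}$. Let $H(t)=E\{A(t,T)(Y-EY)\}$. Since $E(Y\mid T)$ is not constant, uniqueness of Fourier transforms gives
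$$E\{(Y-EY)H(T)\}=\|E\{(Y-EY)\phi(T)\}\|^2>0.$$
So $H$ is not constant. Choose a compact interval $I$ and a sign $\varsigma$ with $\varsigma H'\ge c$ on $I$. For a large fixed $L$, plant one observation in
$$E_n=\{T\in I,\ \varsigma Z\in[1,2],\ |X|\le L,\ Mn^{1/\kappa}<Y\le M'n^{1/\kappa}\}.$$
Again $nP(E_n)$ is bounded away from zero. The first term of (16) is $O(r_nn^\theta)=o(n^2r_n^2)$.

As $y\to\infty$, $B(y,Y)/y^{\alpha-1}\to(\alpha/2)(Y-EY)$, and (2) bounds this ratio by $C(1+|Y|)$. Also,
$$\frac{A(b_{u_n}^\top X_1,b_{u_n}^\top X_j)-A(T_1,T_j)}{r_n}\to Z_1\partial_1A(T_1,T_j)+Z_j\partial_2A(T_1,T_j)$$
uniformly in $|X_1|\le L$, and the quotient is bounded by $\omega(X_j)$. The product of the two bounds is integrable, and $Z_j$ is centered and independent of $(T_j,Y_j)$. Dominated convergence and the law of large numbers therefore give
$$2\sum_{j>1}\dot f(\xi_1,\xi_j)=nr_nY_1^{\alpha-1}\{\alpha Z_1H'(T_1)+o_P(1)\}.$$
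With probability tending to one, this is at least $cM^{\alpha-1}n^2r_n^2$. Taking $M$ large completes the proof. $\square$

## 4 Examples

Consider the single-index model
$$Y=g(T)+\sigma(T)\epsilon,$$
where $\epsilon$ has a Student distribution with $\kappa$ degrees of freedom. Suppose that $g$ and $\sigma>0$ are continuously differentiable and not both constant. Suppose also that $|g|$, $|g'|$, $\sigma$, $1/\sigma$ and $|\sigma'|$ are bounded by $Ce^{C|t|}$. This family includes the linear model, and model (C) of Huang et al. (2024) with Student errors. Conditions (T1) and (T2) hold.

For $\kappa>\alpha/2$, the assumption on $V$ in Theorem 3.4(c) holds as well. The conditional density satisfies $|\partial_tf(y\mid t)|\le\omega(t)f(y\mid t)$. Thus $D$ is the Fourier transform of a function with an integrable derivative, and $\|D(t)\|=O(1/|t|)$. It follows that $\int t^2\|D(t)\|^2w(dt)<\infty$, and (4) gives $V(1)-V(\rho)=O(1-\rho)$.

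Table 1 evaluates the three thresholds for this family when $g$ is not constant.

**Table 1.** Critical values of the tail index $\kappa$.

| $\alpha$ | Consistency, fixed $p$ | Consistency, every $p=o(n)$ | Root-$n$ rate, fixed $p$ |
|---|---|---|---|
| 0.2 | 1/10 | 2/19 | 3/22 |
| 0.5 | 1/4 | 2/7 | 1/3 |
| 1 | 1/2 | 2/3 | 2/3 |
| 1.5 | 3/4 | 6/5 | 1 |
| 1.8 | 9/10 | 18/11 | 8/5 |

Ordinary dCov therefore already tolerates Cauchy errors, both for the root-$n$ rate at fixed $p$ and for consistency at every $p=o(n)$. At $\kappa=3/5$ its fixed-$p$ rate falls to $n^{-1/3}$, and it is consistent exactly when $p=o(n^{2/3})$. Lowering $\alpha$ to $0.5$ removes both losses.

For $\alpha=0.2$ and $\kappa=2/15$, the largest response alone would suggest the rate $n^{-1/2}$. Pairs of outliers make the true rate $n^{-10/21}$.

## 5 Discussion

For normal predictors, the results quantify the robustness that motivated Huang et al. (2024). Subject to identification, the critical moment order for consistency is $\alpha/2$ when $p$ is fixed, and $2\alpha/(4-\alpha)$ when every $p=o(n)$ is allowed. No fixed $\alpha>0$ protects against all power tails.

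These limits belong to the criterion rather than to the estimation problem. Replacing $Y$ by $\arctan Y$ preserves the central subspace, in the spirit of the bounded transformations of Leyder et al. (2024). For $d=1$, Corollary 3.2 and Theorem 3.4(a) then give consistency for every $p=o(n)$ and the root-$n$ rate for fixed $p$, with no tail condition.

Our results concern the global maximizer of the unsmoothed criterion and do not cover outliers in the predictors. We have not settled the boundary $\kappa=\alpha/2$, the rates on the curves excluded from Theorem 3.4, or the rates for $d\ge2$ or growing $p$.
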